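# Weighting is Optimal: Gated Linear Attention Matches Every Bounded-Memory In-context Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated linear attention (GLA) can run weighted gradient descent on multitask regression prompts. We ask whether any other use of a bounded state does better. In dimension $d$ and at any fixed positive noise level, consider a learner that keeps $m$ bits between tokens, where $d\le m=o(d^2)$. It may be nonlinear, arbitrarily deep, and designed for the task correlations of the prompt. For each $\epsilon>0$, we construct one multi-layer GLA with a scalar gate and $O_\epsilon(m)$ state entries whose cumulative excess risk is at most $1+\epsilon$ times that of every such learner. This holds on every multitask prompt of length at least $d$, including prompts with far more tasks than the state can hold. The main step is a memory–sample tradeoff with the exact constant: a learner with subquadratic memory cannot retain more information per example than gradient descent does. As a consequence, we obtain the exact optimal risk of all such learners on prompts of length $O(d)$, for every task correlation matrix.

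## 1 Introduction

Recurrent alternatives to the Transformer summarize the context in a state of fixed size. Many of them, including Mamba (Gu and Dao, 2023) and the GLA Transformer (Yang et al., 2023), are forms of gated linear attention. A layer with values $u_t$, keys $k_t$, queries $q_t$ and a scalar gate $\gamma_t$ computes

$$S_t=\gamma_tS_{t-1}+u_tk_t^\top,\qquad o_t=S_{t-1}q_t. \tag{GLA}$$

Here the state is read before it is written, so the output does not see the current label.

Li et al. (2025) explained the role of the gate in in-context learning (ICL). They showed that GLA implements weighted preconditioned gradient descent (WPGD), introduced a model of prompts with correlated tasks, and found the optimal one-step WPGD predictor. They left open what unconstrained weights, richer gates and MLP layers would add.

Any answer for one architecture leaves the question open for the next. The constraint that all recurrent models share is the size of the state, so we ask:

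> *What is the best multitask ICL risk of any model with a bounded state?*
> *Do gating and weighting attain it?*

**Contributions:** We answer both questions for states of $o(d^2)$ bits.

◇ **Risk of multi-layer GLA (§3):** We define an explicit sequence $(a_t)$ from the task correlations. A GLA model of depth $O(\log(1/\epsilon))$ has excess risk at most $(1+\epsilon)a_t$ at every token.

◇ **A converse for all bounded-memory learners (§4):** No learner with subquadratic memory improves on $(a_t)$ by more than a vanishing fraction. Suppose that $n=O(d)$ demonstrations have task correlation matrix $R$, and correlations $r$ with the query task. Then the optimal excess risk is

$$1-r^\top\big(R+\operatorname{diag}(c_1,\dots,c_n)\big)^{-1}r+o(1),\qquad c_t=(d+1)(\sigma^2+a_t).$$

This is the WPGD risk formula of Li et al. (2025) with a self-consistent diagonal.

◇ **Optimality of GLA on every prompt (§5):** When tasks outnumber the state, a learner must also decide what to forget. We show that one scalar gate, set online, suffices. With a constant factor more state, GLA is within $1+\epsilon$ of every $m$-bit learner, even one that knows all future task correlations.

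## 2 Problem setup

*Notations.* We write $z_+=\max(z,0)$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Mutual information $\mathsf I$ and differential entropy $\mathsf h$ are in nats. We set $\operatorname{mmse}(X\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y]\|_F^2$. The noise level $\sigma>0$ is fixed. The letter $C$ denotes constants that depend only on $\sigma$.

**Definition 1 (Multitask Prompt).** A prompt is specified by unit vectors $v_1,\dots,v_T\in\mathbb R^p$, called *contexts*. Let $\Theta\in\mathbb R^{d\times p}$ have i.i.d. $\mathcal N(0,1/d)$ entries. Token $t$ is $(x_t,y_t)$, where

$$\beta_t=\Theta v_t,\qquad y_t=x_t^\top\beta_t+\sigma\varepsilon_t.$$

The variables $\Theta$, $x_t\sim\mathcal N(0,I_d)$ and $\varepsilon_t\sim\mathcal N(0,1)$ are all independent.

This is the correlated task model of Li et al. (2025) with isotropic features and labels divided by $\sqrt d$. Tasks $i$ and $j$ have correlation $v_i^\top v_j$. Since $p$ and $T$ are unrestricted, every correlation matrix occurs, including those of switching, recurring and drifting tasks.

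A model predicts $\hat y_t$ from $x_t$ and the earlier tokens. Its *excess risk* at token $t$ is $e_t=\mathbb E(\hat y_t-y_t)^2-\sigma^2$.

**Definition 2 (Bounded-Memory Learner).** An *$m$-bit learner* has states $M_t\in\{0,1\}^m$ and predictions

$$M_t=\mathrm{upd}_t(M_{t-1},x_t,y_t),\qquad \hat y_t=\mathrm{out}_t(M_{t-1},x_t).$$

The maps are arbitrary measurable functions. They may depend on the entire sequence $v_1,\dots,v_T$ and on an independent random seed. Unless stated otherwise, $M_0$ is constant.

This class contains every finite-precision recurrent network with $m$ state bits in total, whatever its depth, gates and MLPs. It also contains every Transformer whose key–value cache is limited to $m$ bits.

**Weighted gradient steps.** Let $\hat\beta_i$ be an estimate computed from the tokens before $i$. One gradient step on token $i$ gives

$$u_i=\hat\beta_i+(y_i-x_i^\top\hat\beta_i)x_i=\beta_i+\xi_i,\qquad \xi_i=(x_ix_i^\top-I)(\beta_i-\hat\beta_i)+\sigma\varepsilon_ix_i. \tag{1}$$

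The noise $\xi_i$ has mean zero given $\Theta$ and the past. Gaussian moments give

$$\mathbb E\|\xi_i\|^2=d\sigma^2+(d+1)\,\mathbb E\|\hat\beta_i-\beta_i\|^2.$$

Hence, for any fixed weights $\omega_i$,

$$\mathbb E\Big\|\sum_{i<t}\omega_iu_i-\beta_t\Big\|^2=\Big\|v_t-\sum_{i<t}\omega_iv_i\Big\|^2+\sum_{i<t}\omega_i^2\,\mathbb E\|\xi_i\|^2. \tag{2}$$

Taking $\hat\beta_i=0$ gives one-step WPGD. Better estimates $\hat\beta_i$ reduce the noise, which in turn improves later estimates. The next definition records this feedback.

**Definition 3 (Risk Profile).** Fix a *budget* $B\in(0,\infty]$. The prompt is divided into consecutive *phases*. For token $t$, let

$$\Gamma_t=\sum_{i<t\text{ in the phase of }t}\frac{v_iv_i^\top}{c_i},\qquad a_t=v_t^\top(I+\Gamma_t)^{-1}v_t,\qquad c_t=(d+1)(\sigma^2+a_t). \tag{3}$$

A phase ends at the first token at which the sum of its $a_t$ reaches $B$. For $B=\infty$ there is one phase, and we call $(a_t)$ the *ungated profile*.

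We have $0<a_t\le1$, and (3) depends only on $v_1,\dots,v_t$. We will use two consequences. First, with $\varphi=1/(1+\sigma^2)<1$ and any $\theta\ge0$,

$$\mathbb E\|\hat\beta_i-\beta_i\|^2\le(1+\theta)a_i\quad\Longrightarrow\quad\mathbb E\|\xi_i\|^2\le(1+\varphi\theta)c_i. \tag{4}$$

Second, give the earlier tokens of the current phase the weights $\omega_i=v_i^\top z/c_i$, where $z\in\mathbb R^p$. If $\mathbb E\|\xi_i\|^2\le\kappa c_i$ with $\kappa\ge1$, then (2) is at most $\kappa N_t(z)$, where

$$N_t(z):=\|v_t-\Gamma_tz\|^2+z^\top\Gamma_tz=a_t+(z-z_t^\star)^\top(\Gamma_t+\Gamma_t^2)(z-z_t^\star) \tag{5}$$

and $z_t^\star=(I+\Gamma_t)^{-1}v_t$.

## 3 What risk can multi-layer GLA achieve?

Set $\gamma_t=0$ if $t$ begins a phase, and $\gamma_t=1$ otherwise. Layer $\ell\in\{1,\dots,L\}$ has a state $S_t^\ell\in\mathbb R^{d\times H}$ and an independent standard Gaussian key matrix $K_\ell\in\mathbb R^{H\times p}$. Starting from $\hat\beta_t^0=0$ and $S_0^\ell=0$, define

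$$
\begin{aligned}
u_t^\ell&=\hat\beta_t^{\ell-1}+\big(y_t-x_t^\top\hat\beta_t^{\ell-1}\big)x_t, &\qquad k_t^\ell&=K_\ell v_t/c_t,\\
S_t^\ell&=\gamma_tS_{t-1}^\ell+u_t^\ell(k_t^\ell)^\top, &\hat\beta_t^\ell&=S_{t-1}^\ell q_t^\ell.
\end{aligned}\tag{6}
$$

The query $q_t^\ell$ minimizes the quadratic $N_t(K_\ell^\top q)+\|q\|^2$. The prediction is $\hat y_t=x_t^\top\hat\beta_t^L$. We write $e_t^{\mathrm{GLA}}$ for its excess risk, averaged over the key matrices.

Each layer is an instance of (GLA) and forms a weighted sum of gradient steps. As in Theorem 2 of Li et al. (2025), each layer works on the residuals of the previous one. There are two differences. A tokenwise map computes $u_t^\ell$ between layers. Also, the gates, keys and queries depend on the contexts seen so far, although never on the data $(x_i,y_i)$. For a fixed correlation matrix, they are simply position-dependent parameters.

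**Theorem 1 (Risk of Multi-layer GLA).** *Let $\epsilon\in(0,1)$ and $d\le B<\infty$. There are $L\le C\log(2/\epsilon)$ and $H\le CB/(\epsilon d)$ such that, on every prompt and at every token,*

$$e_t^{\mathrm{GLA}}\le(1+\epsilon)a_t.$$

The proof is in Appendix A. The gate keeps the effective dimension of $\Gamma_t$ below $CB/d$, so short keys suffice. By (4), each layer then shrinks the gap to $a_t$ by a constant factor.

## 4 Fundamental limit of bounded-memory learners

We now prove that the profile is also a lower bound. To apply the result to individual phases later, we let the learner begin with some information about the tasks.

**Theorem 2 (Converse for Subquadratic Memory).** *There is $\epsilon_0>0$, depending only on $\sigma$, such that the following holds for $\epsilon\le\epsilon_0$. Let $(a_t)$ be the ungated profile of any prompt. Consider an $m$-bit learner whose initial state takes at most $2^{m_0}$ values. This state may depend arbitrarily on $\Theta$, provided that $(M_0,\Theta)$ is independent of $(x_t,\varepsilon_t)_{t\le T}$. If*

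$$\max\Big\{d,\ \sum_{t\le T}a_t,\ \frac{m_0}{\epsilon^2}\Big\}\le\Lambda\le\epsilon^{14}d^2\qquad\text{and}\qquad m\le\epsilon^{14}d^2,$$

*then*

$$\sum_{t\le T}(a_t-e_t)_+\le C\epsilon\Lambda. \tag{7}$$

*Proof sketch.* If the current error is $e$, a new example carries about $\frac12\log(1+e/\sigma^2)$ nats about the tasks. Gradient steps extract only $\frac12e/(\sigma^2+e)$ nats per example. We show that a bounded memory must lose the difference.

Take a block of examples and draw $J$ independent replicas of the tasks from the posterior, where $J$ is a small multiple of $d$. All replicas fit the labels. Given the replicas, each feature vector therefore has reduced variance in about $J$ nearly orthogonal directions. This amounts to

$$\frac J2\Big[\log\Big(1+\frac e{\sigma^2}\Big)-\frac e{\sigma^2+e}\Big]$$

nats per example. The memory can account for only $m$ bits of the total. By subadditivity over replicas, a $1/J$ share of the remainder is information about the tasks that was in the block and is absent from the memory.

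Now run a gradient learner alongside the given learner. The pair has error about $f_t=\min(a_t,e_t)$, so it retains at most about $\frac12\sum_tf_t/(\sigma^2+f_t)$ nats. The gradient learner alone retains about $\frac12\sum_ta_t/(\sigma^2+a_t)$ nats. Hence $f_t\approx a_t$. Contexts that occur too rarely to be learned need separate treatment. Appendix B gives the complete proof. ∎

**Corollary 1 (Exact Optimal Risk).** *Fix $\alpha>0$, and let $d\to\infty$ with $m=o(d^2)$. Consider $n\le\alpha d$ demonstrations followed by a query. Let $R=(v_i^\top v_j)_{i,j\le n}$ and $r=(v_i^\top v_{n+1})_{i\le n}$, and use the ungated profile. Uniformly over prompts and $m$-bit learners,*

$$e_{n+1}\ge a_{n+1}-o(1),\qquad\text{where}\quad a_{n+1}=1-r^\top\big(R+\operatorname{diag}(c_1,\dots,c_n)\big)^{-1}r. \tag{8}$$

*For each $\epsilon>0$, a GLA model whose depth and key dimension do not depend on $d$ achieves risk at most $(1+\epsilon)a_{n+1}$.*

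*If all tokens share one task and $n/d\to\alpha$, then $a_{n+1}$ converges to the solution $a\in(0,1)$ of*

$$\sigma^2\Big(\frac1a-1\Big)+\log\frac1a=\alpha. \tag{9}$$

**Remark 1.** In our normalization, Corollary 2 of Li et al. (2025) gives the optimal one-step WPGD excess risk as $1-r^\top(R+(d+1+d\sigma^2)I)^{-1}r$. By (8), the most that depth, nonlinearity and data-dependent gating can achieve with subquadratic memory is to lower the $t$-th diagonal term to $c_t$.

**Remark 2.** The quadratic threshold is the natural limit. Ridge regression stores $O(d^2)$ numbers. On a shared task, its limiting risk solves (9) with $1-a$ in place of $\log(1/a)$ (Tse and Hanly, 1999), and is strictly smaller.

## 5 Optimality of GLA

On long prompts with many tasks, the ungated profile may need far more state than is available. The phases of Definition 3 address this. During one phase the profile accumulates risk $B$, while a competitor carries only $m$ bits into the phase. Theorem 2 shows that these bits are of little use when $B\gg m$.

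**Theorem 3 (GLA Matches Every Bounded-Memory Learner).** *Let $\epsilon\in(0,1)$ and $d\le m\le\epsilon^{16}d^2/C$. There is a choice of $B$, $L$ and $H$ in (6), depending only on $(\sigma,\epsilon,d,m)$, with*

$$L\le C\log(2/\epsilon)\qquad\text{and}\qquad Hd\le Cm/\epsilon^3,$$

*such that for every prompt of length $T\ge d$ and every $m$-bit learner,*

$$\sum_{t\le T}\big(e_t^{\mathrm{GLA}}-e_t\big)_+\le\epsilon\sum_{t\le T}e_t. \tag{10}$$

*In particular, $\sum_te_t^{\mathrm{GLA}}\le(1+\epsilon)\sum_te_t$.*

The proof is in Appendix C. The guarantee concerns excess risk, has no additive term, and does not deteriorate with the length of the prompt or the number of tasks. Because of the positive part, GLA receives no credit in (10) for tokens on which it beats the competitor.

The gate is essential to this construction.

**Corollary 2 (Benefit of Gating).** *Let the prompt make two or more full cycles through $p=2H$ orthonormal contexts, holding each context for $s\ge2d$ tokens.*

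1. *If $B\ge Cd\log(s/d)$, the model of Theorem 1 has average excess risk at most $C(d/s)\log(s/d)$.*
2. *With $\gamma_t\equiv1$, model (6) has average excess risk at least $1/C$. This holds at every depth and for all data-independent key matrices and queries.*

## 6 Related work

**Theory of in-context learning.** Linear attention has been linked to gradient descent by von Oswald et al. (2023), Ahn et al. (2023) and Mahankali et al. (2023). Our data model and the view of gating as weighting come from Li et al. (2025). Qin et al. (2026) analyze GLA with a constant gate under autoregressive drift. Arda et al. (2026) compare classes of attention and state-space models on in-context regression. These works optimize within specified classes of models. Architecture-independent memory bounds are known for copying and recall (Jelassi et al., 2024; Arora et al., 2024).

**Memory–sample tradeoffs.** The closest lower bounds concern a single regression task. Sharan et al. (2019) showed that subquadratic memory forces $\Omega(d\log\log(1/\delta))$ samples for accuracy $\delta$ when the noise is very small. For noiseless data, OpenAI (2026a,b) improved this to $\Omega(d\log(1/\delta))$, with the explicit bound $2^{-16}d\log_2(1/\delta)$. Those results cover zero noise and arbitrarily high accuracy, which Corollary 1 does not. At fixed positive noise and fixed accuracy, (9) determines the leading constant, and Theorems 2 and 3 treat every multitask prompt.

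Learning curves of the type (9) come from the statistical physics of online learning, where one optimizes within a family of update rules (Kinouchi and Caticha, 1992; Opper, 1998). Celentano et al. (2020) give exact limits for general first-order methods. Wen et al. (2025) solve linear Gaussian prediction under a mutual information constraint, subject to technical conditions. Their observation matrix is fixed and known, so there is no random design to remember.

**Proof techniques.** We use several existing ideas.

- Resetting a full memory and comparing phase by phase follows the analysis of paging (Sleator and Tarjan, 1985; Karlin et al., 1988).
- A weak Gaussian side channel is a standard way to decorrelate a posterior (Eldan, 2020; El Alaoui and Montanari, 2022). Posterior replicas are also a standard tool.
- That many vectors orthogonal to a random matrix reveal much about it underlies the bound of Marsden et al. (2022). Analysis by batches of samples appears in OpenAI (2026b).
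- The random key calculation follows the range-finder analysis of Halko et al. (2011).

## 7 Discussion

Below quadratic memory, gated and weighted gradient descent is asymptotically optimal for multitask in-context regression, given a constant factor more state. The comparison counts real state entries for GLA and bits for the competitor. Neither side is charged for computations on the contexts alone. The results concern achievable risk and do not show that training finds model (6). The powers of $\epsilon$ have not been optimized.

Several questions remain open:

1. Does (8) hold at $\sigma=0$? Our constants deteriorate as the noise vanishes.
2. Can the contexts be inferred from the data without losing the factor $1+\epsilon$?
3. What is the optimal risk with $\Theta(d^2)$ bits, between gradient descent and ridge regression?
4. For anisotropic features, does optimality require vector-valued gates?

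## A Risk of multi-layer GLA

### A.1 Proof of Theorem 1

It suffices to prove the bound $(1+C\epsilon)a_t$ for small $\epsilon$, and then rescale $\epsilon$.

**Step 1: Short keys suffice.** Fix $t$, and let $\lambda_j$ be the eigenvalues of $\Gamma_t$. By the matrix determinant lemma,

$$\sum_j\frac{\lambda_j}{1+\lambda_j}\le\log\det(I+\Gamma_t)=\sum_i\log\Big(1+\frac{a_i}{c_i}\Big)\le D:=\frac{B}{d\sigma^2},$$

where $i$ runs over the earlier tokens of the phase. Let $\mathcal J=\{j:\lambda_j>1\}$. Then $|\mathcal J|\le2D$ and $\sum_{j\notin\mathcal J}\lambda_j(1+\lambda_j)\le4D$.

Work in an eigenbasis of $\Gamma_t$. The columns $g_j\in\mathbb R^H$ of $K_\ell$ are independent standard Gaussian vectors. By (5),

$$\min_q\big[N_t(K_\ell^\top q)+\|q\|^2\big]=a_t+\Psi(z_t^\star),$$

where

$$\Psi(z)=\min_q\Big[\|q\|^2+\sum_j\lambda_j(1+\lambda_j)(z_j-g_j^\top q)^2\Big].$$

The function $\Psi$ is a quadratic form. Changing the sign of $g_j$ has the same effect as changing the sign of $z_j$, so the matrix of $\mathbb E\Psi$ is diagonal.

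To bound its $j$-th entry, let $\tilde g$ be the projection of $g_j$ orthogonal to $\{g_l:l\in\mathcal J\setminus\{j\}\}$, and take $q=\tilde g/\|\tilde g\|^2$. The terms indexed by $\mathcal J\cup\{j\}$ vanish, and the other columns are independent of $q$. The mean of an inverse chi-square variable gives $\mathbb E\|q\|^2\le1/(H-2D-2)$. The entry is therefore at most

$$\frac{4D+1}{H-2D-2}\le\epsilon\qquad\text{for}\quad H=\Big\lceil2D+2+\frac{4D+1}{\epsilon}\Big\rceil.$$

Since $\|z_t^\star\|^2\le a_t$, we obtain $\mathbb EN_t(K_\ell^\top q_t^\ell)\le(1+\epsilon)a_t$.

**Step 2: Contraction over layers.** The estimate $\hat\beta_t^\ell$ is the sum of the $u_i^\ell$ in the current phase with weights $v_i^\top K_\ell^\top q_t^\ell/c_i$. At the start of a phase, $q_t^\ell=0$. The matrix $K_\ell$ is independent of $\Theta$ and the $u_i^\ell$, so (2) applies conditionally on $K_\ell$.

In the first layer, $\mathbb E\|\xi_i\|^2\le(1+\sigma^{-2})c_i$. In later layers we use (4). Thus $\mathbb E\|\hat\beta_t^\ell-\beta_t\|^2\le(1+\theta_\ell)a_t$ for all $t$, where

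$$1+\theta_1=(1+\epsilon)(1+\sigma^{-2}),\qquad 1+\theta_\ell=(1+\epsilon)(1+\varphi\theta_{\ell-1}).$$

For small $\epsilon$ we have $(1+\epsilon)\varphi\le(1+\varphi)/2<1$. Hence $\theta_L\le C\epsilon$ for some $L\le C\log(2/\epsilon)$. Finally, $e_t^{\mathrm{GLA}}=\mathbb E\|\hat\beta_t^L-\beta_t\|^2$. ∎

## B Limit of bounded-memory learners

Throughout B.1–B.4 we assume the hypotheses of Theorem 2. They imply $d\ge\epsilon^{-14}$. The left side of (7) is convex in $(e_t)$, so we may condition on the seed and assume that the learner is deterministic.

We call a nonnegative sequence *negligible* if its sum over $t\le T$ is at most $C\epsilon\Lambda$. We set $J=\lceil\epsilon^5d\rceil$.

### B.1 Frequent and rare directions

Let $\Gamma=\sum_{t\le T}v_tv_t^\top/c_t$. Then

$$\log\det(I+\Gamma)=\sum_t\log(1+a_t/c_t)\le C\Lambda/d. \tag{11}$$

Let the columns of $O\in\mathbb R^{p\times k}$ be the orthonormal eigenvectors of $\Gamma$ with eigenvalue greater than $\epsilon^2$. Put $P=OO^\top$ and $\Gamma''=(I-P)\Gamma(I-P)$. By (11),

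$$k\le\frac{C\Lambda}{\epsilon^2d},\qquad\|\Gamma''\|\le\epsilon^2,\qquad\operatorname{tr}\Gamma''\le\frac{C\Lambda}d. \tag{12}$$

We track information about $W=\Theta O$ and treat the rest of $\Theta$ as noise. Define

$$\beta_t'=WO^\top v_t,\qquad\beta_t''=\beta_t-\beta_t',\qquad\zeta_t=y_t-x_t^\top\beta_t',$$

$$w_t=\|(I-P)v_t\|^2,\qquad s_t=\sigma^2+w_t.$$

Thus $\mathbb E\|\beta_t''\|^2=w_t$ and $\mathbb E\zeta_t^2=s_t$. By (12), $\sum_tw_t\le C\Lambda$.

We also introduce independent auxiliary randomness $\mathcal U=(\tau,G,\nu_1,\dots,\nu_T)$. Here $\tau$ is uniform on $[0,\epsilon]$, while $G\in\mathbb R^{d\times k}$ and $\nu_t\in\mathbb R^d$ are standard Gaussian. Let

$$Y=\big(\tau,\ \sqrt{\tau d}\,W+G\big),\qquad\mathcal H_t=\big(W,M_0,\mathcal U,(x_i,y_i)_{i<t}\big).$$

The side channel $Y$ is used only in the analysis. The first lemma says that the rare part $\beta_t''$ is almost unpredictable.

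**Lemma 1.** *Let $\delta_t=\frac12\log(2\pi es_t)-\mathsf h(\zeta_t\mid\mathcal H_t,x_t)$ and $g_t=\mathbb E\|\mathbb E[\beta_t''\mid\mathcal H_t]\|^2$. Then $0\le g_t\le C\delta_t$ and $\sum_t\delta_t\le C\epsilon^2\Lambda$.*

*Proof.* The predictor $x_t^\top\mathbb E[\beta_t''\mid\mathcal H_t]$ of $\zeta_t$ has mean square error $s_t-g_t$. The Gaussian maximizes entropy, so

$$\delta_t\ge-\tfrac12\log(1-g_t/s_t)\ge g_t/(2s_t).$$

Given $X=(x_t)_{t\le T}$, the vector $\zeta$ is Gaussian and independent of $(W,\mathcal U)$. Its covariance is

$$Q=\sigma^2I+\big(v_i^\top(I-P)v_j\cdot x_i^\top x_j/d\big)_{i,j}\succeq\sigma^2I.$$

We have $\mathbb EQ=\operatorname{diag}(s_t)$. By (12),

$$\mathbb E\|Q-\mathbb EQ\|_F^2\le\frac2d\sum_{i,j}\big(v_i^\top(I-P)v_j\big)^2\le Cd\,\|\Gamma''\|_F^2\le C\epsilon^2\Lambda.$$

On the set $\{Q\succeq\sigma^2I\}$, the Hessian of $\log\det$ has norm at most $\sigma^{-4}$. Taylor's formula gives $\mathbb E\log\det Q\ge\sum_t\log s_t-C\epsilon^2\Lambda$. Future features are independent of the past, so the chain rule gives

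$$\sum_t\mathsf h(\zeta_t\mid\mathcal H_t,x_t)=\mathsf h(\zeta\mid X,W,M_0,\mathcal U)\ge\tfrac12\mathbb E\log\det(2\pi eQ)-m_0.$$

The claim follows from $m_0\le\epsilon^2\Lambda$. ∎

### B.2 An auxiliary gradient learner

Divide the prompt into consecutive blocks $\mathcal B_1,\dots,\mathcal B_n$, closing a block as soon as the sum of its $a_t$ reaches $J$. Each block has sum at most $J+1$, and $n\le2\Lambda/J$.

We define estimates $\tilde\beta_t$ and block summaries $Z_j$ recursively. Let $u_t=\beta_t+\xi_t$ be the step (1) taken from $\tilde\beta_t$, and let $z_t=(I+P\Gamma_tP)^{-1}Pv_t$. For $t\in\mathcal B_j$, set

$$\tilde\beta_t=\Big(\sum_{l<j}Z_l+\sum_{i\in\mathcal B_j,\,i<t}\frac{u_iv_i^\top P}{c_i}\Big)z_t,\qquad Z_j=\sum_{i\in\mathcal B_j}\Big(u_i+\sqrt{\frac{\epsilon c_i}d}\,\nu_i\Big)\frac{v_i^\top P}{c_i}.$$

The added noise ensures that $Z_j$ carries only a bounded amount of information. All the $\xi_i$ and $\nu_i$ are uncorrelated with each other and with $\Theta$.

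**Lemma 2.** *We have $\mathbb E\|\tilde\beta_t-\beta_t\|^2\le(1+C\epsilon)a_t$ for all $t$. Moreover,*

$$2\,\mathsf I(W;Z_1,\dots,Z_n\mid Y)\ge\sum_t\Big(1-\frac{s_t}{\sigma^2+a_t}\Big)-C\epsilon\Lambda. \tag{13}$$

*Proof.* Put $\eta=z_t^\top\Gamma_tz_t$. Since $z_t=Pz_t$, we have $P(v_t-\Gamma_tz_t)=z_t$. Since $\Gamma_t\preceq\Gamma$, (12) gives $\|(I-P)\Gamma_tz_t\|\le\epsilon\sqrt\eta$. Therefore

$$N_t(z_t)\le\|z_t\|^2+\eta+(\sqrt{w_t}+\epsilon\sqrt\eta)^2\le(1+2\epsilon)\,v_t^\top(I+P\Gamma_tP)^{-1}v_t,$$

where we used $v_t^\top(I+P\Gamma_tP)^{-1}v_t=\|z_t\|^2+\eta+w_t$. Also,

$$\Gamma_t\preceq(1+\epsilon)P\Gamma_tP+(1+\epsilon^{-1})\Gamma''\preceq(1+\epsilon)P\Gamma_tP+2\epsilon I.$$

Thus $I+\Gamma_t\preceq(1+2\epsilon)(I+P\Gamma_tP)$, and $N_t(z_t)\le(1+2\epsilon)^2a_t$.

Suppose that the errors before $t$ are at most $(1+\theta)a_i$. By (4), the total noise of token $i$, including the added noise, has second moment at most $\kappa c_i$, where $\kappa=1+\varphi\theta+\epsilon$. The error at $t$ is then at most $\kappa(1+2\epsilon)^2a_t$. Since $\varphi<1$, this is at most $(1+\theta)a_t$ for a suitable $\theta=C\epsilon$ and small $\epsilon$. The first claim follows by induction.

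Now let $o$ be a column of $O$, with eigenvalue $\lambda$. The vector $\sum_jZ_jo$ equals $\lambda\Theta o$ plus uncorrelated noise of second moment at most $\kappa\lambda$. Combining it linearly with $Y$ estimates $\Theta o$ with error at most $(1+\tau+\lambda/\kappa)^{-1}$. Given $Y$ alone, the entries of $W$ are independent Gaussians of variance $1/(d(1+\tau))$. The maximum entropy bound and concavity of the logarithm give

$$2\,\mathsf I(W;Z_1,\dots,Z_n\mid Y)\ge d\sum_{\lambda>\epsilon^2}\log\Big(1+\frac\lambda{\kappa(1+\epsilon)}\Big)\ge(1-C\epsilon)\,d\sum_{\lambda>\epsilon^2}\log(1+\lambda).$$

By (11), the right side is at least $d\log\det(I+\Gamma)-d\operatorname{tr}\Gamma''-C\epsilon\Lambda$. Finally,

$$d\log\Big(1+\frac{a_t}{c_t}\Big)\ge\Big(1-\frac2d\Big)\frac{a_t}{\sigma^2+a_t},\qquad d\operatorname{tr}\Gamma''\le\sum_t\frac{w_t}{\sigma^2+a_t}.$$

Since $\frac{a_t-w_t}{\sigma^2+a_t}=1-\frac{s_t}{\sigma^2+a_t}$, this proves (13). ∎

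### B.3 The information that survives a block

Let $\mathcal D_j$ denote the tokens of block $j$. Let $F_j$ consist of $Z_j$ and the learner's state at the end of that block. For $t\in\mathcal B_j$, put

$$\mathcal F_j=(Y,M_0,F_1,\dots,F_{j-1}),\qquad\mathcal G_t=\big(\mathcal F_j,(x_i,y_i)_{i\in\mathcal B_j,\,i<t}\big).$$

Both $M_{t-1}$ and $\tilde\beta_t$ are functions of $\mathcal G_t$, and $\mathcal G_t$ is a function of $\mathcal H_t$. Define

$$\mu_t=\mathbb E[\beta_t'\mid\mathcal G_t],\qquad r_t=\beta_t'-\mu_t,\qquad\hat b_t=\mathbb E\big[\|r_t\|^2\mid\mathcal G_t\big],\qquad b_t=\mathbb E\hat b_t\le1.$$

**Lemma 3.** *Let $f_t=\min(a_t,e_t)$. There is a negligible sequence $(\rho_t)$ with $b_t\le f_t-w_t+\rho_t$. In particular, $\sum_tb_t\le C\Lambda$.*

*Proof.* Since $x_t$ is independent of $(\Theta,M_{t-1})$, the estimate $\mathbb E[\beta_t\mid M_{t-1}]$ has error at most $e_t$. Let $\hat\beta$ be whichever of this estimate and $\tilde\beta_t$ has the smaller mean square error. Put $b'=\mathbb E\|\beta_t'-\hat\beta\|^2$, so that $b_t\le b'\le C(a_t+w_t)$. The vector $\beta_t'-\hat\beta$ is a function of $\mathcal H_t$. Hence

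$$f_t+C\epsilon a_t\ge\mathbb E\|\beta_t'-\hat\beta+\beta_t''\|^2\ge b'+w_t-2\sqrt{b'g_t}.$$

Take $\rho_t=C\epsilon a_t+C\sqrt{(a_t+w_t)g_t}$. It is negligible by Lemma 1 and Cauchy–Schwarz. ∎

The next lemma is where the bound on $m$ is used.

**Lemma 4.** $\displaystyle 2\sum_j\mathsf I(W;F_j\mid\mathcal F_j)\le\sum_t\frac{b_t}{s_t+b_t}+C\epsilon\Lambda.$

*Proof.* Fix a block and omit its index $j$.

**Step 1: Replicas.** The message $F$ is a function of $(\mathcal F,\mathcal D)$ and fresh noise. Therefore

$$\mathsf I(W;F\mid\mathcal F)=\mathsf I(W;\mathcal D\mid\mathcal F)-\mathsf I(W;\mathcal D\mid\mathcal F,F).$$

Draw $W^1,\dots,W^J$ independently from the law of $W$ given $(\mathcal F,\mathcal D)$. They remain conditionally independent given $(\mathcal F,\mathcal D,F)$, and each has the same joint law with these variables as $W$. Data processing and subadditivity for conditionally independent variables give

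$$\mathsf I(\mathcal D;W^{1:J}\mid\mathcal F)\le\mathsf I(F;\mathcal D\mid\mathcal F)+J\,\mathsf I(W;\mathcal D\mid\mathcal F,F).$$

Let $\Delta_t\in\mathbb R^{d\times J}$ have as columns the vectors $W^iO^\top v_t$ minus their average. The features of the block are independent of each other and of $\mathcal F$. So the left side above is at least $\sum_{t\in\mathcal B}\mathsf I(x_t;\Delta_t)$. By the chain rule,

$$\mathsf I(W;F\mid\mathcal F)\le\sum_{t\in\mathcal B}\Big[\mathsf I(W;y_t\mid\mathcal G_t,x_t)-\frac1J\mathsf I(x_t;\Delta_t)\Big]+\frac1J\mathsf I(F;\mathcal D\mid\mathcal F). \tag{14}$$

**Step 2: The size of the message.** Predict $y_t$ by $x_t^\top\tilde\beta_t$ and use the maximum entropy bound. By Lemma 2,

$$\mathsf I(\Theta;\mathcal D\mid\mathcal F)\le\sum_{t\in\mathcal B}\frac{(1+C\epsilon)a_t}{2\sigma^2}\le CJ. \tag{15}$$

The same bound holds with $Y$ removed from $\mathcal F$.

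Let $\Gamma_{\mathcal B}=\sum_{t\in\mathcal B}Pv_tv_t^\top P/c_t$, which has rank at most $k$. Given $\Theta$, the summary $Z$ is a known shift of

$$\Xi=\sum_{t\in\mathcal B}\xi_tv_t^\top P/c_t$$

plus independent Gaussian noise with i.i.d. rows of covariance $\epsilon\Gamma_{\mathcal B}/d$. Also $\mathbb E\,\Xi^\top\Xi\preceq2\Gamma_{\mathcal B}$. After whitening, this is a Gaussian channel with at most $kd$ coordinates and average signal-to-noise ratio at most $2/\epsilon$. Hence $\mathsf I(Z;\mathcal D\mid\Theta,\mathcal F)\le kd/\epsilon$. By (12) and (15),

$$\mathsf I(F;\mathcal D\mid\mathcal F)\le m+\mathsf I(Z;\Theta\mid\mathcal F)+\mathsf I(Z;\mathcal D\mid\Theta,\mathcal F)\le m+CJ+\frac{C\Lambda}{\epsilon^3}\le C\epsilon^{11}d^2.$$

There are at most $2\Lambda/J$ blocks. The last terms of (14) therefore sum to at most $C\epsilon^{11}d^2\Lambda/J^2\le C\epsilon\Lambda$.

**Step 3: The information in one token.** Let $\bar y_t=y_t-x_t^\top\mu_t=x_t^\top r_t+\zeta_t$. Then

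$$\mathbb E[\bar y_t^2\mid\mathcal G_t]=s_t+\hat b_t+\big(\mathbb E[\|\beta_t''\|^2\mid\mathcal G_t]-w_t\big)+2\,\mathbb E[r_t^\top\beta_t''\mid\mathcal G_t].$$

The last two terms have $L^1$ norms at most $w_t\sqrt{2/d}$ and $2\sqrt{b_tg_t}$. For the second bound, condition first on $\mathcal H_t$. Furthermore,

$$\mathsf h(y_t\mid\mathcal G_t,x_t)\le\mathsf h(\bar y_t\mid\mathcal G_t),\qquad\mathsf h(y_t\mid W,\mathcal G_t,x_t)\ge\mathsf h(\zeta_t\mid\mathcal H_t,x_t).$$

The maximum entropy bound, applied conditionally on $\mathcal G_t$, now gives

$$2\,\mathsf I(W;y_t\mid\mathcal G_t,x_t)\le\mathbb E\log\Big(1+\frac{\hat b_t}{s_t}\Big)+C\Big(\frac{w_t}{\sqrt d}+\sqrt{b_tg_t}+\delta_t\Big). \tag{16}$$

The error term is negligible by Lemmas 1 and 3.

**Step 4: The replicas are nearly orthogonal.** We use two identities for the Gaussian channel (Guo et al., 2005; Payaró and Palomar, 2009). Let $V$ be a random vector with finite moments, let $V_s$ be $\sqrt s\,V$ plus independent standard Gaussian noise, and let $\Sigma_s=\operatorname{Cov}(V\mid V_s)$. Then

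$$\frac d{ds}\mathsf I(V;V_s)=\tfrac12\mathbb E\operatorname{tr}\Sigma_s,\qquad\frac d{ds}\mathbb E\Sigma_s=-\mathbb E\Sigma_s^2.$$

Suppose that $(W,\mathcal A,\mathcal A')$ is independent of $(\tau,G)$. Apply these identities to $\operatorname{vec}W$, conditionally on $\mathcal A$ or on $(\mathcal A,\mathcal A')$, and average over $s=\tau d\in[0,\epsilon d]$.

The second identity gives $\mathbb E[\operatorname{Cov}(\operatorname{vec}W\mid\mathcal A,Y)^2]\preceq(\epsilon d^2)^{-1}I$. Hence, for $\|v\|\le1$,

$$\mathbb E\|\operatorname{Cov}(Wv\mid\mathcal A,Y)\|_F^2\le\frac1{\epsilon d}. \tag{17}$$

For the first identity, let $Y_\epsilon$ be the channel output at $\tau=\epsilon$. Then

$$\mathsf I(W;Y_\epsilon\mid\mathcal A)-\mathsf I(W;Y_\epsilon\mid\mathcal A,\mathcal A')=\mathsf I(\mathcal A';Y_\epsilon\mid\mathcal A)\le\mathsf I(W;\mathcal A'\mid\mathcal A),$$

and so

$$\operatorname{mmse}(W\mid\mathcal A,Y)-\operatorname{mmse}(W\mid\mathcal A,\mathcal A',Y)\le\frac2{\epsilon d}\,\mathsf I(W;\mathcal A'\mid\mathcal A). \tag{18}$$

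Neither the given learner nor the auxiliary one sees $Y$. Thus (17) and (18) apply when we condition on $\mathcal F$, on $\mathcal G_t$, or on $(\mathcal F,\mathcal D)$.

Let $\mu_t^+=\mathbb E[\beta_t'\mid\mathcal F,\mathcal D]$, and let $R_t\in\mathbb R^{d\times J}$ have columns $W^iO^\top v_t-\mu_t^+$. We claim that

$$\mathbb E\|R_t^\top R_t-\hat b_tI\|_*\le C\epsilon^2J. \tag{19}$$

Each off-diagonal entry has second moment $\mathbb E\|\operatorname{Cov}(\beta_t'\mid\mathcal F,\mathcal D)\|_F^2\le1/(\epsilon d)$. The off-diagonal part therefore has expected nuclear norm at most $J^{3/2}/\sqrt{\epsilon d}\le C\epsilon^2J$.

Each diagonal entry is distributed as $\|\beta_t'-\mu_t^+\|^2-\hat b_t$. By orthogonality of martingale increments, (18) and (15),

$$\mathbb E\|\mu_t^+-\mu_t\|^2\le\operatorname{mmse}(W\mid\mathcal F)-\operatorname{mmse}(W\mid\mathcal F,\mathcal D)\le\frac{CJ}{\epsilon d}\le C\epsilon^4.$$

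So $\|\beta_t'-\mu_t^+\|^2$ and $\|r_t\|^2$ differ by at most $C\epsilon^2$ in $L^1$. Next,

$$\|r_t\|^2-\hat b_t=\big(\|\beta_t'\|^2-\mathbb E[\|\beta_t'\|^2\mid\mathcal G_t]\big)-2\mu_t^\top r_t.$$

The first term has $L^1$ norm at most $\sqrt{2/d}$. For the second, $\mathbb E\|\mu_t\|^2\le1$ and (17) give

$$\mathbb E|\mu_t^\top r_t|\le\mathbb E\big[\|\mu_t\|\,\|\operatorname{Cov}(\beta_t'\mid\mathcal G_t)\|_F^{1/2}\big]\le(\epsilon d)^{-1/4}.$$

Both bounds are at most $C\epsilon^2$. This proves (19).

**Step 5: The information that is lost.** Apply the Donsker–Varadhan inequality to the law of $x_t$ given $\Delta_t$. Use the reference law $\mathcal N(0,I)$ and the test function $-\|\Delta_t^\top x\|^2/(2s_t)$. This gives

$$2\,\mathsf I(x_t;\Delta_t)\ge\mathbb E\log\det\Big(I+\frac{\Delta_t^\top\Delta_t}{s_t}\Big)-\frac{\mathbb E\|\Delta_t^\top x_t\|^2}{s_t}. \tag{20}$$

We have $\Delta_t=R_t\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^\top/J$. On positive semidefinite matrices, $A\mapsto\log\det(I+A/s_t)$ is $\sigma^{-2}$-Lipschitz in the nuclear norm. By (19), the first term of (20) is at least

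$$(J-1)\,\mathbb E\log(1+\hat b_t/s_t)-C\epsilon^2J.$$

For the second term, estimate $x_t^\top\beta_t'$ by $x_t^\top\mu_t+\frac{b_t}{s_t+b_t}\bar y_t$. Since $|\mathbb E[(x_t^\top r_t)\zeta_t]|\le\sqrt{b_tg_t}$,

$$\mathbb E\|\Delta_t^\top x_t\|^2=(J-1)\operatorname{mmse}(x_t^\top\beta_t'\mid\mathcal F,\mathcal D)\le J\Big(\frac{s_tb_t}{s_t+b_t}+\sqrt{b_tg_t}\Big).$$

Using $1/J\le\epsilon^2$, we obtain

$$\frac2J\,\mathsf I(x_t;\Delta_t)\ge\mathbb E\log\Big(1+\frac{\hat b_t}{s_t}\Big)-\frac{b_t}{s_t+b_t}-C\epsilon^2-C\sqrt{b_tg_t}. \tag{21}$$

There are now two cases.

- If $b_t\ge\epsilon$, subtract (21) from (16) and use $\epsilon^2\le\epsilon b_t$.
- If $b_t<\epsilon$, use (16), the bound $\mathsf I(x_t;\Delta_t)\ge0$, and
$$\mathbb E\log\Big(1+\frac{\hat b_t}{s_t}\Big)\le\frac{b_t}{s_t}\le\frac{b_t}{s_t+b_t}+C\epsilon b_t.$$

In both cases, twice the bracket in (14) is at most

$$\frac{b_t}{s_t+b_t}+C\Big(\epsilon b_t+\frac{w_t}{\sqrt d}+\sqrt{b_tg_t}+\delta_t\Big).$$

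The error term is negligible. Summing (14) over the blocks and using Step 2 proves the lemma. ∎

### B.4 Proof of Theorem 2

By the chain rule,

$$\mathsf I(W;Z_1,\dots,Z_n\mid Y)\le m_0+\sum_j\mathsf I(W;F_j\mid\mathcal F_j).$$

Lemma 3 gives $s_t+b_t\le\sigma^2+f_t+\rho_t$, so

$$\frac{b_t}{s_t+b_t}=1-\frac{s_t}{s_t+b_t}\le1-\frac{s_t}{\sigma^2+f_t}+C\rho_t.$$

Combining these inequalities with Lemmas 2 and 4 yields

$$\sum_ts_t\Big(\frac1{\sigma^2+f_t}-\frac1{\sigma^2+a_t}\Big)\le C\epsilon\Lambda.$$

Each summand is at least $\sigma^2(1+\sigma^2)^{-2}(a_t-f_t)$. Since $a_t-f_t=(a_t-e_t)_+$, this proves (7). ∎

### B.5 Proof of Corollary 1

The formula for $a_{n+1}$ is the Woodbury identity. The GLA bound is Theorem 1 with $B=(\alpha+2)d$, for which the whole prompt is one phase.

For the lower bound, fix a small $\epsilon$. Follow the $n$ demonstrations by $N=\lceil\sqrt\epsilon\,d\rceil$ tokens with the query context. Let the learner freeze its state after token $n$ and reuse its query rule. Its risk on each of these tokens is $e_{n+1}$. For $0\le i<N$,

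$$a_{n+1+i}\ge\frac{a_{n+1}}{1+i/(d\sigma^2)}\ge a_{n+1}-C\sqrt\epsilon.$$

For large $d$, Theorem 2 applies with $m_0=0$ and $\Lambda=(\alpha+2)d$. It gives

$$N\big(a_{n+1}-e_{n+1}-C\sqrt\epsilon\big)\le C\epsilon(\alpha+2)d.$$

Thus $e_{n+1}\ge a_{n+1}-C(\alpha+2)\sqrt\epsilon$. As $\epsilon$ is arbitrary, (8) follows.

For a shared task, (3) becomes

$$\frac1{a_{t+1}}=\frac1{a_t}+\frac1{(d+1)(\sigma^2+a_t)},\qquad a_1=1.$$

Each step increases $\sigma^2/a_t+\log(1/a_t)$ by $1/(d+1)+O(d^{-2})$. Summing over $n$ steps gives (9). ∎

## C Optimality of GLA

### C.1 Proof of Theorem 3

Let $\epsilon'=\epsilon/C_1$, where $C_1$ is a sufficiently large constant depending on $\sigma$. Set $B=m/\epsilon'^2$ and take the model of Theorem 1 with accuracy $\epsilon'$. Its depth and state size are as claimed. With a suitable constant in the hypothesis on $m$, we have $m\le B+1\le\epsilon'^{14}d^2$. Write $A=\sum_{t\le T}a_t$ for the profile with budget $B$.

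Each phase is itself a prompt, and the restriction of $(a_t)$ to it is its ungated profile. The learner enters the phase with a state that, jointly with $\Theta$, is independent of the features and noise of that phase. We can therefore apply Theorem 2 to each phase, with accuracy $\epsilon'$.

- For the first phase, take $m_0=0$, and let $\Lambda$ be the larger of $d$ and the sum of its $a_t$.
- For each later phase, take $m_0=m$ and $\Lambda=B+1$.

Every later phase follows a complete phase, whose $a_t$ sum to at least $B$. The values of $\Lambda$ therefore total at most $d+3A$. For $t\le d$ we have $\|\Gamma_t\|\le\sigma^{-2}$, so $a_t\ge\sigma^2/(1+\sigma^2)$. Since $T\ge d$, this gives $d\le CA$. Hence

$$\sum_t(a_t-e_t)_+\le C\epsilon'A.$$

In particular, $A\le\sum_te_t+C\epsilon'A$, so $A\le2\sum_te_t$. By Theorem 1,

$$\sum_t\big(e_t^{\mathrm{GLA}}-e_t\big)_+\le\epsilon'A+\sum_t(a_t-e_t)_+\le2(1+C)\epsilon'\sum_te_t\le\epsilon\sum_te_t.\qquad∎$$

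### C.2 Proof of Corollary 2

**With the gate.** Cut the prompt at every change of context and at every new phase. With $A=\sum_ta_t$, this gives at most $T/s+A/B$ pieces. Let $\bar c=(d+1)(1+\sigma^2)$. After $i$ tokens of a piece, $a_t\le(1+i/\bar c)^{-1}$. Each piece therefore contributes at most

$$\pi_s:=1+\bar c\log(1+s/\bar c)\le Cd\log(s/d).$$

If $B\ge2\pi_s$, then $A\le\pi_s(T/s+A/B)$ implies $A\le2\pi_sT/s$. Theorem 1 gives the first claim.

**Without the gate.** Condition on the key matrix $K$ and the queries of the last layer. Let $\bar\Gamma_t=\sum_{i<t}v_iv_i^\top/c_i$. By (2), the excess risk at token $t$ is at least $\min_q\|v_t-\bar\Gamma_tK^\top q\|^2$.

After the first cycle, $\bar\Gamma_t$ is diagonal in the basis of contexts and has condition number at most $\kappa=2(1+\sigma^{-2})$. Since $v_t$ is one of its eigenvectors, the risk is at least

$$\kappa^{-2}\operatorname{dist}\big(v_t,\operatorname{range}K^\top\big)^2.$$

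These squared distances average at least $1-H/p=1/2$ over a cycle. At least half of the tokens come after the first cycle, so the average excess risk is at least $1/(4\kappa^2)$. ∎
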